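# CONTINUOUS SPARSE SOLUTIONS TO LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a real matrix $A$ with $n$ columns. We ask how many nonzero entries a solution of $Ax=b$ needs if it must depend continuously on $b$. It is shown that every matrix has a Lipschitz exact solver that returns at most $(k^2+3k-2)/2$ nonzero entries whenever a solution with $k\ge1$ nonzero entries exists. For every $k$, there is a matrix on which no continuous solver does better. When error $\epsilon$ is allowed and $k$ is the optimum at error $\epsilon/2$, no bound in terms of $k$ and $\|A^+\|_2$ alone is possible. For linearly independent unit columns, an algorithm with randomized preprocessing gives a continuous solver with $O(k+(\|A^+\|_2^2-1)\,k\ln(en/k))$ nonzero entries. This order is optimal in the worst case when $1+8/k\le\|A^+\|_2^2\le 9$ and $n\ge 9k$.

## 1. Introduction

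Let $A$ be a real $m\times n$ matrix with pseudo-inverse $A^+$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|x\|_0$ for the number of nonzero entries of $x$. Let $\mathrm{Opt}(b,\epsilon)$ be the least $\|x\|_0$ subject to $\|Ax-b\|\le\epsilon$. Natarajan (1995) showed that computing an optimal $x$ is NP-hard. For linearly independent unit columns, he also showed that the greedy algorithm returns at most $\lceil 18\,\mathrm{Opt}(b,\epsilon/2)\|A^+\|^2\ln(\|b\|/\epsilon)\rceil$ nonzeros. He remarked that sparseness competes with stability, which he measured by the norm of the solution.

His application, radial basis interpolation, suggests another kind of stability. There the sample points determine $A$ and the sample values determine $b$. If the values drift, the interpolant should not jump. The greedy solution does jump, already for $A=I$, $\epsilon=1.2$ and $b$ near $(1,1)$. We therefore ask how much sparseness must be given up to make $x$ a continuous function of $b$.

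Continuity and sparseness are both among the goals that Fan and Li (2001) set for variable selection. The usual continuous method is to minimize the $L_1$ norm; see Chen, Donoho, and Saunders (1998). It finds the sparsest exact solution under a restricted isometry condition (Candès and Tao (2005)). Bounds on its support in the presence of error also depend on an upper bound for the singular values of $A$ or its submatrices; see Bickel, Ritov, and Tsybakov (2009) and Foucart, Tadmor, and Zhong (2020). A bound on $\|A^+\|$ is not enough. For the columns $(\sqrt8e_0+e_i)/3$, $1\le i\le n$, with $b=e_0$ and $\epsilon=2/3$, we have $\|A^+\|\le3$ and $\mathrm{Opt}(b,\epsilon/2)=1$. Yet by symmetry the $L_1$ minimizer uses all $n$ columns.

The closest earlier work is in approximation theory. Kainen, Kůrková, and Vogt (1999) showed that best approximation by neural networks cannot be continuous. DeVore, Howard, and Micchelli (1989), Dinh Dũng (2000), and Cohen, DeVore, Petrova, and Wojtaszczyk (2022) studied the error of continuous or Lipschitz methods over a class of functions. We instead count columns of a given matrix and compare with the optimum for each $b$.

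Our main result determines the cost of continuity for exact solutions, with no hypothesis on $A$. If $\mathrm{Opt}(b,0)\le k$, the worst-case number of nonzeros is exactly

$$f(k)=\frac{k(k+1)}2+(k-1)=1,\ 4,\ 8,\ 13,\ 19,\ \dots\tag{1}$$

(Theorems 1 and 3). A routine partition of unity gives only $k^2$. In (1), the first term is the dimension that the chosen columns can be forced to span. The second is the number of dependent columns needed to pass from one basis to another.

For approximate solutions the cost grows with $n$. Consider matrices with independent unit columns and $\|A^+\|^2\le\kappa$, and vectors $b$ with $\mathrm{Opt}(b,\epsilon/2)\le k$. For $1+8/k\le\kappa\le9$ and $n\ge9k$, the worst-case number of nonzeros is $\Theta(k+(\kappa-1)k\ln(n/k))$ (Theorems 2 and 4). The lower bound holds with $\|b\|\le2\epsilon$, so no continuous method has the guarantee of the greedy algorithm, whatever its running time. The upper bound holds for all $\kappa$, and it takes one convex program and two linear programs for each $b$.

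Our exact solver is not efficient, and our approximate solver comes with no modulus of continuity. We leave open whether the bound of Theorem 4 can be attained with Lipschitz constant $O(\|A^+\|)$, and how it should depend on large $\kappa$.

## 2. Lower bounds

*Problem.* Given $A$, $\epsilon\ge0$, and a set $D$ of right-hand sides, find a continuous map $x:D\to\mathbb R^n$ with $\|Ax(b)-b\|\le\epsilon$ on $D$ and with $\|x(b)\|_0$ small.

We call such a map an *$\epsilon$-solver* on $D$, or an *exact solver* if $\epsilon=0$. A vector $x$ *uses* a column if its entry for that column is nonzero.

**THEOREM 1.** *For every $k\ge1$ there is a matrix such that every exact solver on $\{b:\mathrm{Opt}(b,0)\le k\}$ uses at least $f(k)$ columns at some $b$.*

The case $k=1$ is trivial, so let $k\ge2$ and $N=f(k)$. We construct the matrix from a simplicial complex. Lemma 1 gives its algebraic properties. Lemma 2 shows that on small faces a solver must keep columns in reserve. A parity argument then completes the proof.

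Let $X_0$ be a single vertex. To obtain $X_{r+1}$ from $X_r$, take each nonempty face $\tau$ of $X_r$ with fewer than $k$ vertices and attach $N$ new vertices to it. Attaching $w$ means adding the face $\tau\cup\{w\}$ and its subsets. A *block* is a face of $X_k$ with $k$ vertices. The matrix has one row for each vertex of $X_k$. It has $k$ columns for each block, supported on the rows of that block.

A *branch* of a face $\tau$ is a connected component of the graph of $X_k$ after the vertices of $\tau$ are deleted. We need three facts.

- The $N$ vertices attached to $\tau$ in one round lie in different branches. Each is adjacent only to $\tau$ when created. A later vertex is attached to a clique, so it cannot join two components.
- If $w$ is attached to $\tau$, then a branch of $\tau$ not containing $w$ is also a branch of $\tau\cup\{w\}$.
- If $|\tau|=h<k$, then each block meets exactly one branch of $\tau$, in at least $k-h$ vertices. We say that its columns *belong* to that branch.

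Call a nonempty set $C$ of columns *tight* if their blocks together contain at most $|C|$ vertices. A tight set has at least $k$ columns. If it has columns in two branches of $\tau$, it has at least $2k-|\tau|$, because blocks in different branches overlap only in $\tau$. (The minimal tight sets are the circuits of the hypergraphic matroid of Lorea (1975).)

**LEMMA 1.** *The entries of $A$ can be chosen so that the columns of each block are independent and the following hold whenever $Ax=b$. In (a) and (b), $W$ is a branch of a face with $h<k$ vertices.*

(a) *If $b$ vanishes on $W$, then $x$ uses either no columns of $W$ or at least $k-h+1$.*

(b) *If $b$ has exactly one nonzero entry on $W$, then $x$ uses at least $k-h$ columns of $W$.*

(c) *If $b\ge0$ and $b\ne0$, then the columns used by $x$ include a tight set.*

*Proof.* We start with (c). Let $V_i$ be the space of vectors that are supported on the block of column $i$ and whose entries sum to zero. Let $T$ be a set of columns with no tight subset, and let $C\subseteq T$. Split $C$ into parts connected by overlapping blocks. For each part $C'$, the spaces $V_i$ span all zero-sum vectors on the vertices it covers, and there are at least $|C'|+1$ such vertices. Hence $\dim\sum_{i\in C}V_i\ge|C|$ for all $C\subseteq T$. By the theorem of Rado (1942), this is the condition for the $V_i$, $i\in T$, to have linearly independent representatives.

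A generic matrix $A^0$ with $i$th column in $V_i$ therefore makes every such $T$ independent. The images under $A^0$ of the unit vectors supported on $T$ form a compact set of nonzero vectors with zero sum. This set misses the closed nonnegative orthant, and it still does so after a small perturbation of $A^0$. Choose a perturbation $A$ whose entries are algebraically independent over $\mathbb Q$ within the blocks and zero outside. Then (c) holds.

Suppose that $r$ columns each have at least $r$ nonzero entries in some set of rows. We can match these columns to distinct rows of the set, so some $r\times r$ minor is a nonzero polynomial in the entries. The columns are thus independent on those rows. In particular, the columns of a block are independent.

In (a), the used columns of $W$, if any, are dependent on the rows $W$, where each has at least $k-h$ nonzeros. So there are more than $k-h$ of them. In (b), some column of $W$ is used, and the same argument applies after deleting the row where $b$ is nonzero. □

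Suppose from now on that $x$ is an exact solver that always uses at most $f(k)-1$ columns. Its domain includes every vector supported on a block. The next lemma moves $b$ in a direction for which the solver is unprepared, as an adversary does in an online covering problem.

**LEMMA 2.** *Let $1\le h\le k$, and let $\rho$ be a face of $X_h$ with $h$ vertices. Then $\rho$ lies in a block, and for every $b$ supported on $\rho$,*

$$\|x(b)\|_0\le f(k)-1-\bigl(1+2+\dots+(k-h)\bigr).\tag{2}$$

*Proof.* We use downward induction on $h$. For $h=k$ the claim is our assumption. For $h<k$, the induction hypothesis applies to $\rho\cup\{w\}$ for each of the $N$ vertices $w$ attached to $\rho$ in forming $X_{h+1}$. Since $x(b)$ uses fewer than $N$ columns, it uses none in the branch of some such $w$.

For small $\eta>0$, continuity implies that $x(b+\eta e_w)$ uses every column that $x(b)$ uses. By Lemma 1(b), it also uses at least $k-h$ columns in the branch of $w$. The bound for $\rho\cup\{w\}$ now gives (2). □

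*Proof of Theorem 1.* Identify a face $\tau$ with the simplex $\mathrm{conv}\{e_v:v\in\tau\}$, and let $P$ be the union of the blocks. For each tight set $C$, the points $b\in P$ at which $x(b)$ uses all of $C$ form an open subset of $P$. By Lemma 1(c), these sets cover $P$. Subdivide $P$ into small simplices, whose vertices we call *nodes*. If the subdivision is fine enough, each node $p$ has a tight set $C(p)$ that is used throughout every small simplex containing $p$.

We construct faces $\tau_0\subset\tau_1\subset\dots\subset\tau_{k-1}$, where $\tau_j$ is a face of $X_j$ with $j+1$ vertices. At stage $j$ we also have distinct branches $W_0,\dots,W_{j-1}$ of $\tau_j$, where $W_i$ is also a branch of $\tau_i$. Label each node $p$ with the least $i<j$ such that $C(p)$ has a column in $W_i$, or with $j$ if there is no such $i$. Call a small $j$-dimensional simplex *complete* if its labels are $0,\dots,j$. We maintain the invariant that $\tau_j$ contains an odd number of complete simplices. It holds for $\tau_0=X_0$.

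Let $j\le k-2$. Let $\rho$ be any face of $X_{j+1}$ with $j+1$ vertices that is disjoint from $W_0,\dots,W_{j-1}$. Consider a complete simplex in $\rho$, a point $b$ of it, and its node $p$ with label $j$. For each $i<j$, the vector $x(b)$ uses a column of $W_i$, and hence at least $k-i$ such columns by Lemma 1(a). Subtracting these from (2), with $h=j+1$, we find that

$$x(b)\text{ uses at most }2k-j-2\text{ columns outside }W_0,\dots,W_{j-1}.\tag{3}$$

These columns include $C(p)$. A tight set with columns in two branches of $\tau_j$ has at least $2k-j-1$ columns. So $C(p)$ belongs to a single branch of $\tau_j$, different from $W_0,\dots,W_{j-1}$. Call this branch the *type* of the simplex.

Take $\rho=\tau_j$. By the invariant, some type occurs an odd number of times; call it $W_j$. Among the $N>j+1$ vertices attached to $\tau_j$ in forming $X_{j+1}$, choose a vertex $w$ outside $W_0,\dots,W_j$. Put $\tau_{j+1}=\tau_j\cup\{w\}$. Then $W_0,\dots,W_j$ are branches of $\tau_{j+1}$.

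No facet of $\tau_{j+1}$ other than $\tau_j$ contains a complete simplex of type $W_j$. Indeed, at a relative interior point $b$ of such a simplex we would have $b_w>0$. By Lemma 1(b), $x(b)$ would use at least $k-j-1$ columns in the branch of $\tau_j$ containing $w$. It would also use the $k$ or more columns of $C(p)$, which belong to $W_j$. This contradicts (3).

The complete simplices of type $W_j$ are exactly those that carry the labels $0,\dots,j$ at stage $j+1$. The boundary of $\tau_{j+1}$ thus contains an odd number of these. We now count as in Sperner's lemma. A small $(j+1)$-simplex has one facet labelled $0,\dots,j$ if it is complete, and zero or two otherwise, and interior facets are counted twice. So $\tau_{j+1}$ contains an odd number of complete simplices, and the invariant is maintained.

Finally, let $b$ be a point of a complete simplex in $\tau_{k-1}$. By Lemma 1(a), $x(b)$ uses at least $k-i$ columns of $W_i$ for $i=0,\dots,k-2$. It also uses a tight set outside all these branches. Hence

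$$\|x(b)\|_0\ge\bigl(k+(k-1)+\dots+2\bigr)+k=f(k),$$

a contradiction. □

For approximate solutions we use a dimension argument, of the kind familiar from the theory of nonlinear widths.

**THEOREM 2.** *Let $\kappa>1$ and $q=\lceil 8/(\kappa-1)\rceil$, and let $k\ge q$ and $n\ge9k$. There is a matrix with $n$ independent unit columns and $\|A^+\|^2\le\kappa$ with the following property. For each $\epsilon>0$, every $\epsilon$-solver on $\{b:\mathrm{Opt}(b,\epsilon/2)\le k\}$ uses at least*

$$\lfloor k/q\rfloor\,\lfloor\log_9(n/k)\rfloor\tag{4}$$

*columns at some $b$ with $\|b\|\le2\epsilon$.*

*Proof.* Let $p$ and $h$ be the two factors in (4), and split $\mathbb R^{ph}$ into $p$ orthogonal copies of $\mathbb R^h$. The unit sphere of each copy has a $1/4$-net with at most $9^h$ points. List each net point $q$ times, and pad the list with arbitrary unit vectors to obtain $v_1,\dots,v_n$. Put $\delta=1-1/\kappa$. Let the $i$th column of $A$ be $(\sqrt\delta\,v_i,\ e_i/\sqrt\kappa)\in\mathbb R^{ph}\times\mathbb R^n$. The columns have unit length, and $A^TA\succeq I/\kappa$.

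Let $b=(y,0)$, where $y=(y_1,\dots,y_p)$ and $\|y\|\le R=2\epsilon/\sqrt3$. For each $y_j\ne0$, give the coefficient $\|y_j\|/(q\sqrt\delta)$ to the $q$ copies of the net point nearest to $y_j/\|y_j\|$. This uses at most $k$ columns, with squared error at most

$$\Bigl(\frac1{16}+\frac1{q(\kappa-1)}\Bigr)\|y\|^2\le\frac3{16}R^2=\frac{\epsilon^2}4.$$

So $b$ lies in the domain of the solver.

Let $\phi(y)$ consist of the first $ph$ entries of $Ax(b)$. Then $\phi$ is continuous and $\|\phi(y)-y\|\le\epsilon<R$. Choose $y_0$ with $\|y_0\|\le R-\epsilon$ that lies in no subspace spanned by fewer than $ph$ of the $v_i$. The map $y\mapsto y_0+y-\phi(y)$ sends the ball of radius $R$ into itself, so it has a fixed point by Brouwer's theorem. At that point $\phi(y)=y_0$, and $x(b)$ uses at least $ph$ columns. □

If $\kappa\le9$, then $q\le16/(\kappa-1)$, and (4) is $\Omega((\kappa-1)k\ln(n/k))$. Any solver also needs $k$ columns when $b$ is a combination of $k$ columns with sufficiently large coefficients. Together these give the lower bound stated in §1.

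## 3. The exact algorithm

In outline, the algorithm writes $b$ as a positive combination of a few fixed vectors, each with a stored sparse solution. It ranks the columns of those solutions by weight and extracts a basis greedily. Where the ranking has near ties, it averages over the competing bases. The ranking is arranged so that few near ties occur at once.

Assume $A\ne0$, and let $L$ be its range. The hyperplanes of $L$ spanned by columns of $A$ divide $L$ into relatively open polyhedral cones, which we call *cells*. Their closures are pointed. Every proper subspace spanned by columns is an intersection of these hyperplanes, and so is a union of cells.

For each nonzero cell $F$, fix a point $p_F\in F$ and a smallest set $S_F$ of columns whose span contains $p_F$. This span contains the closure $\overline F$. Barycentric subdivision of the cells expresses each $b\in L$ uniquely as

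$$b=\sum_F t_F(b)\,p_F,\qquad t_F(b)\ge0,\tag{5}$$

where the cells with $t_F(b)>0$ form a chain $F_1,\dots,F_l$ with $F_j\subset\overline{F_{j+1}}$. The functions $t_F$ are continuous and piecewise linear, and $b\in F_l$ if $b\ne0$.

An *item* is a pair $(F,i)$ with $i\in S_F$. Let $M$ be the number of items, and give them the distinct *offsets* $2M,4M,\dots,2^MM$.

> **Algorithm Chain**
>
> *input:* $b\in L$.
>
> *Ranking Phase:*
> Compute (5). Call $(F,i)$ *active* if $t_F(b)>0$.
> The *score* of an active item is $\ln t_F(b)$ plus its offset.
>
> *Solution Phase:*
> For $\xi\in[0,1]^M$, add to each score the corresponding entry of $\xi$.
> Scan the active items in decreasing order of these sums. Keep a column if it is outside the span of those already kept.
> Let $x(b,\xi)$ be the solution of $Ax=b$ supported on the kept columns.
> Return $x(b)=\int x(b,\xi)\,d\xi$.

The kept columns form a basis for the span of the active columns, which contains $b$ by (5). Thus $x(b,\xi)$ is well defined for almost every $\xi$, and $Ax(b)=b$.

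**THEOREM 3.** *For every real matrix $A\neq 0$, Algorithm Chain is a Lipschitz exact solver on the range of $A$. For all $k\ge1$ and all $b$ with $\mathrm{Opt}(b,0)\le k$, it uses at most $f(k)$ columns.*

Lemma 3 proves the Lipschitz property. Lemmas 4 and 5 account for the two terms of (1).

**LEMMA 3.** *The map $x$ is Lipschitz.*

*Proof.* The scan makes sense for any nonnegative weights $t=(t_F)$. For $t_F>0$, let $y_F(t)$ be the coefficient vector of $p_F$ in the kept columns, averaged over $\xi$. Then $x(b)=\sum_Ft_Fy_F(t)$ at $t=t(b)$, where terms with $t_F=0$ are zero. It suffices to show that each term is Lipschitz in each coordinate of $t$, uniformly in the others.

There are finitely many bases, so $y_F$ is bounded. Changing $\ln t_G$ by $\eta$ changes the distribution of the perturbed scores by at most $M|\eta|$ in total variation. Hence $y_F$ is Lipschitz in each $\ln t_G$, with some constant $c_1$. Taking $G=F$ shows that $t_Fy_F$ is Lipschitz in $t_F$.

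Now let $G\ne F$ and $c_2=\exp(-2^MM-1)$. If $0\le t_G\le c_2t_F$, then no item of $G$ is scanned before the last item of $F$. By then the representation of $p_F$ is fixed, so $y_F$ does not depend on $t_G$ in this range. For $t_G\ge c_2t_F$, the slope of $t_Fy_F$ in $t_G$ is at most $c_1t_F/t_G\le c_1/c_2$. □

Fix $b\neq0$ with $\mathrm{Opt}(b,0)\le k$, and let $F_1,\dots,F_l$ be its chain.

**LEMMA 4.** *We have $l\le k$, and the active columns have rank at most $k(k+1)/2$.*

*Proof.* Some set of at most $k$ columns spans a subspace containing $b$, and hence containing $\overline{F_l}$. Therefore $|S_{F_j}|\le k$ and $j\le\dim F_j\le k$ for all $j$. For $j\ge2$, the spans of $S_{F_{j-1}}$ and $S_{F_j}$ both contain $F_{j-1}$, so they share at least $j-1$ dimensions. Adding $S_{F_j}$ to the earlier sets thus raises the rank by at most $k-j+1$. Summing over $j$ gives the bound. □

Sort the active items by decreasing score, and cut the list into *groups* wherever consecutive scores differ by more than 1.

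**LEMMA 5.** *The number of active items exceeds the number of groups by at most $l-1$.*

*Proof.* Form a bipartite multigraph on the $l$ cells and the groups, in which each active item is an edge from its cell to its group. It suffices to show that this graph is a forest.

Suppose that it has a cycle, possibly of length two, and take the alternating sum of the scores around it. The terms $\ln t_F$ cancel. What remains is $M$ times a signed sum of distinct powers of 2, so it has absolute value at least $M$.

The same sum consists of one difference of two scores from each group on the cycle. In a group of $r$ items, such a difference is at most $r-1$ in absolute value. So the sum has absolute value less than $M$, a contradiction. □

*Proof of Theorem 3.* The groups are scanned in the same order for every $\xi$. If the columns of a group lie in the span of the earlier groups, the scan keeps nothing from that group. Every other group raises the rank, so by Lemma 4 there are at most $k(k+1)/2$ such groups. By Lemma 5 they contain at most $k(k+1)/2+l-1\le f(k)$ items in all. Every $x(b,\xi)$ is supported on the columns of these items, and so is $x(b)$. □

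## 4. The approximate algorithm

Let $A$ now have linearly independent unit columns, and put

$$\kappa=\|A^+\|^2,\qquad\delta=1-1/\kappa,\qquad B=(A^TA-I/\kappa)^{1/2}.$$

The columns of $B$ have squared length $\delta$. The algorithm starts from the $L_1$ minimizer and keeps its large entries. It replaces the remainder, which may be dense, by a sparse vector with the same image under a random projection. Random projections are put to a related use by Cohen, DeVore, Petrova, and Wojtaszczyk (2022).

The following data are drawn once, independently of $b$ and $\epsilon$. Let $c\in\mathbb R^{2n}$ be a standard Gaussian vector. For $j=1,\dots,n$, let $G_j$ be a standard Gaussian matrix with $n$ columns and

$$d_j=\lceil1+8j+4\delta j\ln(2n/j)\rceil$$

rows. Let $K_j=\{v\in\mathbb R^n:\|v\|_\infty\le1,\ \|v\|_1\le j\}$. For $v\in K_j$, define $R_j(v)=y^+-y^-$, where $y=(y^+,y^-)\in[0,1]^{2n}$ minimizes $c^Ty$ subject to

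$$G_jB(y^+-y^-)=G_jBv,\qquad\sum_i(y_i^++y_i^-)=\|v\|_1.\tag{6}$$

The positive and negative parts of $v$ are feasible. For $j>n$, put $R_j=R_n$.

> **Algorithm Sketch**
>
> *input:* $\epsilon>0$, and $b$ within distance $\epsilon$ of the range of $A$.
>
> *Minimization Phase:*
> Let $b'=AA^+b$ and $\epsilon'=(\epsilon^2-\|b-b'\|^2)^{1/2}$. If $\epsilon'=0$, return $A^+b$.
> Let $z$ minimize $\|z\|_1$ subject to $\|Az-b'\|\le\epsilon'/2$.
>
> *Rounding Phase:*
> Find $\theta>0$ with $\theta\sum_i\min(|z_i|,\theta)+2\theta^2=\epsilon'^2/32$.
> Let $v$ be $z/\theta$ with its entries clipped to $[-1,1]$.
> Let $s=\|v\|_1$ and $j=\lfloor s\rfloor+1$.
> Let $w=(j-s)R_j(v)+(s-j+1)R_{j+1}(v)$.
> Return $x=(z-\theta v)+\theta w$.

**THEOREM 4.** *Let $A$ have $n$ independent unit columns. With probability at least $5/6$, the following holds for all $\epsilon>0$ at once. Algorithm Sketch is an $\epsilon$-solver on the set of all $b$ within distance $\epsilon$ of the range of $A$. If $k=\mathrm{Opt}(b,\epsilon/2)$ is finite and positive, then*

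$$\|x(b)\|_0\le950\,\kappa k+304\,(\kappa-1)\,k\ln(en/k).\tag{7}$$

*Moreover, $\|x(b)\|_1\le\|u\|_1$ for every $u$ with $\|Au-b\|\le\epsilon/2$.*

The last assertion controls the norm of the solution, which was Natarajan's measure of stability. We first establish two lemmas on the maps $R_j$.

**LEMMA 6.** *Almost surely, for $1\le j\le n$, the map $R_j$ is well defined and continuous on $K_j$, and*

$$\|R_j(v)\|_\infty\le1,\qquad\|R_j(v)\|_1\le\|v\|_1,\qquad\|R_j(v)\|_0\le12j+4\delta j\ln(en/j).$$

*Proof.* The direction of an edge of the feasible polytope spans the kernel of a column submatrix of the system (6). So only finitely many edge directions occur as $v$ varies. Almost surely $c$ is orthogonal to none of them, and then the minimizer is a unique vertex for every $v$.

The optimal value of a linear program is continuous on the set of feasible right-hand sides. With uniqueness and compactness, this makes the minimizer continuous. A vertex has at most $d_j+1$ entries strictly between 0 and 1, and at most $j$ entries equal to 1. This gives the last bound, and the other two follow from the constraints. □

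**LEMMA 7.** *With probability at least $5/6$, we have $\|A(R_j(v)-v)\|^2\le8j$ for all $j$ and all $v\in K_j$.*

*Proof.* We use the escape theorem of Gordon (1988); see Foucart and Rauhut (2013, Theorem 9.21). Let $T$ be a closed subset of the unit sphere, and let $\ell(T)=\mathbb E\max_{y\in T}g^Ty$ for a standard Gaussian vector $g$. If $t>0$ and $\sqrt{d-1}\ge\ell(T)+t$, then the kernel of a standard Gaussian matrix with $d$ rows meets $T$ with probability at most $e^{-t^2/2}$.

Fix $j\le n$. The quantity $Y=\max_{h\in K_j}g^TBh$ is the sum of the $j$ largest of the numbers $|(Bg)_i|$. Each $(Bg)_i$ is Gaussian with variance $\delta$. For $\lambda>0$, two applications of Jensen's inequality give

$$e^{\lambda\mathbb EY/j}\le\frac1j\sum_i\mathbb Ee^{\lambda|(Bg)_i|}\le\frac{2n}j\,e^{\lambda^2\delta/2}.$$

Optimizing over $\lambda$ yields $\mathbb EY\le j\sqrt{2\delta\ln(2n/j)}$.

Let $T$ be the set of unit vectors in $BK_j/\sqrt j$. If $T$ is nonempty, then $\ell(T)\le\sqrt{2\delta j\ln(2n/j)}$, and the choice of $d_j$ allows $t=2\sqrt j$. So $\ker G_j$ misses $T$ for every $j$, except with probability at most $\sum_je^{-2j}<1/6$.

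On this event, let $h=(R_j(v)-v)/2$. Then $h\in K_j$ and $G_jBh=0$. It follows that $\|Bh\|^2\le j$, since otherwise a multiple of $Bh$ would lie in $T\cap\ker G_j$. Also $\|h\|^2\le\|h\|_\infty\|h\|_1\le j$. Hence $\|Ah\|^2=\|h\|^2/\kappa+\|Bh\|^2\le2j$. The case $j>n$ follows from the case $j=n$. □

*Proof of Theorem 4.* Assume the conclusions of Lemmas 6 and 7, and first let $\epsilon'>0$. The equation for $\theta$ says that

$$\theta^2(s+2)=\epsilon'^2/32.\tag{8}$$

Since $j+1\le s+2$, Lemma 7 gives $\theta\|A(w-v)\|\le\theta\sqrt{8(s+2)}=\epsilon'/2$. Therefore $\|Ax-b'\|\le\epsilon'$, and so $\|Ax-b\|\le\epsilon$.

We next check continuity. The minimizer $z$ is unique, because the midpoint of two distinct minimizers would be strictly feasible and could be shrunk. Its feasible set is an ellipsoid that varies continuously with $b$, so $z$ is continuous. The left side of the equation for $\theta$ is continuous in $(z,\theta)$ and strictly increasing in $\theta$, so $\theta$, $v$, and $s$ are continuous. Where $s$ crosses an integer $i$, both one-sided formulas for $w$ give $R_{i+1}(v)$. Thus $x$ is continuous where $\epsilon'>0$. The bound $\|x-A^+b\|\le\sqrt\kappa\,\epsilon'$ gives continuity where $\epsilon'=0$.

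Now let $\|Au-b\|\le\epsilon/2$. Then $\epsilon'>0$ and $\|Au-b'\|\le\epsilon'/2$, so $\|z\|_1\le\|u\|_1$. By Lemma 6,

$$\|x\|_1\le\|z-\theta v\|_1+\theta\|v\|_1=\|z\|_1\le\|u\|_1.$$

Take such a $u$ with support $S$ of size $k$. From $\|z\|_1\le\|u\|_1$ we obtain

$$\sum_{i\notin S}|z_i|\le\sum_{i\in S}|u_i-z_i|\le\sqrt k\,\|u-z\|\le\sqrt{k\kappa}\,\epsilon'.$$

Combining this with (8) gives

$$s\le k+\sqrt{32k\kappa(s+2)}\le k+16k\kappa+(s+2)/2,$$

and hence $s+2\le38k\kappa$.

The vector $z-\theta v$ has at most $s$ nonzeros. The vector $w$ combines two vectors $R_i(v)$ with $i\le\min(n,38k\kappa)$. For such $i$ we have $i\ln(en/i)\le38k\kappa\ln(en/k)$. This is immediate if $i\ge k$, and for $i<k$ it holds because $i\ln(en/i)$ is increasing on $[1,n]$. Lemma 6 therefore gives

$$\|x\|_0\le38k\kappa\bigl(1+24+8\delta\ln(en/k)\bigr).$$

Since $\delta\kappa=\kappa-1$, this is (7). □

## References

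P. Bickel, Y. Ritov, and A. Tsybakov (2009), Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.*, 37.

E. Candès and T. Tao (2005), Decoding by linear programming, *IEEE Trans. Inform. Theory*, 51.

S. Chen, D. Donoho, and M. Saunders (1998), Atomic decomposition by basis pursuit, *SIAM J. Sci. Comput.*, 20.

A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk (2022), Optimal stable nonlinear approximation, *Found. Comput. Math.*, 22; arXiv:2009.09907.

R. DeVore, R. Howard, and C. Micchelli (1989), Optimal nonlinear approximation, *Manuscripta Math.*, 63.

Dinh Dũng (2000), Continuous algorithms in $n$-term approximation and non-linear widths, *J. Approx. Theory*, 102.

J. Fan and R. Li (2001), Variable selection via nonconcave penalized likelihood and its oracle properties, *J. Amer. Statist. Assoc.*, 96.

S. Foucart and H. Rauhut (2013), *A Mathematical Introduction to Compressive Sensing*, Birkhäuser.

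S. Foucart, E. Tadmor, and M. Zhong (2020), On the sparsity of LASSO minimizers in sparse data recovery, arXiv:2004.04348.

Y. Gordon (1988), On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, Springer.

P. Kainen, V. Kůrková, and A. Vogt (1999), Approximation by neural networks is not continuous, *Neurocomputing*, 29.

M. Lorea (1975), Hypergraphes et matroïdes, *Cahiers Centre Études Rech. Opér.*, 17.

B. K. Natarajan (1995), Sparse approximate solutions to linear systems, *SIAM J. Comput.*, 24.

R. Rado (1942), A theorem on independence relations, *Quart. J. Math.*, 13.
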